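\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\xp}{\tilde{\mathbf{x}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vt}{\mathbf{v}_t}
\newcommand{\vv}{\bm{\nu}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Null}{\mathcal{N}}
\newcommand{\Reg}{R_{\mathrm{d}}}
\newcommand{\Vio}{\mathrm{Vio}}

\begin{document}

\title{A Short Analysis of the Online Newton's Method for Time-varying Linear Equality Constraints}
\author{Claude}
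\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the dynamic regret and constraint violation bounds of Lupien and Lesage-Landry for the Online Projected Equality-constrained Newton Method (OPEN-M). We derive both bounds, with their original constants and without convexity, from one identity: the Newton equation multiplied by the projector onto the null space of the constraints. The proof uses no reduced problem and no auxiliary lemma. The original statement needs a correction, because its proof relies on two estimates that its assumptions do not imply. We make these estimates explicit and use nothing stronger. Finally, we give examples in which the omission of either one leads to linear regret although the optimum never moves.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} online optimization with time-varying constraints, each decision is committed before the loss and the feasible set of its round are revealed. An algorithm is then judged on two totals. The dynamic regret adds up its excess loss over the round optima \cite{zinkevich}, and the constraint violation adds up its constraint residuals. Both are usually bounded in terms of the length $V_T$ of the path traced by the optima.

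An $O(V_T+1)$ regret bound is proved in \cite{mokhtari} for online gradient descent on smooth, strongly convex losses over a fixed set. A bound of the same order is given in \cite{ONM} for Newton steps on unconstrained, possibly non-convex losses. Lupien and Lesage-Landry \cite{OPENM} handle time-varying linear equalities by placing a projection before each Newton step. Their main theorem bounds both the regret and the violation of this algorithm, \texttt{OPEN-M}, by $O(V_T+1)$. Online interior-point methods were later developed in \cite{OIPM}.

In this work, we give a short, self-contained proof of the main theorem of \cite{OPENM}, with the same constants and the same conditions on the initial point and on the motion of the optima.\footnote{All statements about \cite{OPENM} refer to its arXiv text. Its main theorem is the one in Section III-B.} Read literally, that theorem is false, as Section~\ref{sec:examples} shows. We prove it under the hypotheses that its original proof actually uses. For convex losses, these follow from the printed hypotheses on the whole range of initial radii for which the printed statement is true.

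\section{Background}

The only earlier proof known to us is that of \cite{OPENM}. It chooses a basis of the null space and forms a reduced, unconstrained problem. A first lemma matches the two Newton steps, a second transfers the regularity constants, and a third establishes quadratic convergence with the help of a lemma from \cite{ONM}. A theorem for fixed constraints comes next, and the time-varying case is reduced to it. We avoid this chain by staying in the original coordinates and proving only a linear contraction.

The ingredients that we keep are known. Projected Hessians and the integral form of the Newton error are textbook material \cite{nocedal}. The perturbation bound on the Hessian and the induction that keeps the iterates near the optima appear, without constraints, in \cite[Lemmas 2 and 3]{ONM}. That the projection cannot increase the error is observed in \cite{OPENM}. The final summation is that of Mokhtari \emph{et al.} \cite[Theorem 1]{mokhtari} and is also used in \cite{ONM,OPENM}. Each of these steps is proved below.

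\subsection{Problem definition}

For $t=0,1,\ldots,T$, the problem of round $t$ is
\[
\min_{\xx\in\mathbb{R}^n} f_t(\xx)\quad\text{s.t.}\quad \bA_t\xx=\bb_t,
\]
where $f_t$ is twice differentiable and $\bA_t\in\mathbb{R}^{p\times n}$ has rank $p$. Of the round optimum $\xx_t^*$ we use only that, for some $\vv_t^*\in\mathbb{R}^p$,
\begin{equation}\label{eq:kkt}
\nabla f_t(\xx_t^*)+\bA_t^\top\vv_t^*=\zero,\qquad \bA_t\xx_t^*=\bb_t.
\end{equation}
Vector norms are Euclidean and matrix norms are the induced ones. The regret and the violation of decisions $\xx_t$ are
\begin{align*}
\Reg(T)&=\sum_{t=1}^T\big[f_t(\xx_t)-f_t(\xx_t^*)\big],\\
\Vio(T)&=\sum_{t=1}^T\norm{\bA_t\xx_t-\bb_t}.
\end{align*}
We write $\vt=\xx_{t+1}^*-\xx_t^*$ and $V_T=\sum_{t=0}^{T-1}\norm{\vt}$, and we let $\overline{v}$ be an upper bound on every $\norm{\vt}$.

\subsection{Preliminaries}

The orthogonal projector onto the null space $\Null(\bA_t)$ and the projected Hessian are
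\begin{align*}
\PP_t&=\mathbf{I}-\bA_t^\top(\bA_t\bA_t^\top)^{-1}\bA_t,\\
\HH_t(\xx)&=\PP_t\nabla^2f_t(\xx)\PP_t.
\end{align*}
We have $\norm{\PP_t}\le1$ and $\PP_t\bA_t^\top=\zero$. In particular, \eqref{eq:kkt} gives $\PP_t\nabla f_t(\xx_t^*)=\zero$.

\subsection{Assumptions}

Let $h,L,\beta,l$ be positive constants and set $\gamma=\min\{\beta,\frac{h}{2L}\}$. The following assumptions apply to every round, including the round $t=0$ in which the first update is made.

\begin{assumption}\label{ass:inv}
For all $\uu\in\Null(\bA_t)$,
\[
\norm{\HH_t(\xx_t^*)\uu}\ge h\norm{\uu}.
\]
\end{assumption}

\begin{assumption}\label{ass:hess}
Whenever $\norm{\xx-\xx_t^*}\le\beta$,
\begin{equation}\label{eq:center}
\norm{\nabla^2f_t(\xx)-\nabla^2f_t(\xx_t^*)}\le L\norm{\xx-\xx_t^*}.
\end{equation}
If $\gamma>\frac{h}{4L}$, we also require
\begin{equation}\label{eq:radial}
\norm{\HH_t(\xx)-\HH_t\big(\xx+\tau(\xx_t^*-\xx)\big)}\le 2L\tau\norm{\xx-\xx_t^*}
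\end{equation}
for all $\tau\in[0,1]$ and all feasible $\xx$ with $\norm{\xx-\xx_t^*}\le\gamma$.
\end{assumption}

\begin{assumption}\label{ass:loss}
Whenever $\norm{\xx-\xx_t^*}\le\gamma$,
\[
|f_t(\xx)-f_t(\xx_t^*)|\le l\norm{\xx-\xx_t^*}.
\]
\end{assumption}

Inequality \eqref{eq:center} and Assumption~\ref{ass:loss} are among the printed hypotheses of \cite{OPENM}. There are two corrections.

First, \cite{OPENM} assumes $\norm{\nabla^2f_t(\xx_t^*)^{-1}}\le 1/h$ in place of Assumption~\ref{ass:inv}. For convex $f_t$ this implies Assumption~\ref{ass:inv}, because for $\uu\in\Null(\bA_t)$,
\[
\norm{\uu}\norm{\HH_t(\xx_t^*)\uu}\ge\uu^\top\nabla^2f_t(\xx_t^*)\uu\ge h\norm{\uu}^2.
\]
The implication is asserted for all losses in \cite[Lemma 2]{OPENM}, where Assumption~\ref{ass:inv} takes the equivalent form $\norm{(\FF^\top\nabla^2f_t(\xx_t^*)\FF)^{-1}}\le1/h$ for an orthonormal basis $\FF$ of $\Null(\bA_t)$. It fails for indefinite Hessians, and so does the theorem (Section~\ref{sec:ex1}).

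Second, \eqref{eq:radial} is not listed as a hypothesis in \cite{OPENM}, but it is the bound applied to the integrand in the proof of \cite[Lemma 3]{OPENM}. It does not follow from \eqref{eq:center}; on the difference between these ``center'' and ``radius'' Lipschitz conditions, see \cite{wang}. Both hold if the Hessian is $L$-Lipschitz, in the usual sense, on the ball of radius $\beta$ about $\xx_t^*$. We dispense with \eqref{eq:radial} when $\gamma\le\frac{h}{4L}$, and this threshold cannot be raised (Section~\ref{sec:ex2}).

\section{Online Projected Newton's Method}

The method of \cite{OPENM} is recalled in Algorithm~\ref{alg:open}. Its Newton step $\Delta\xx_t$ at the projected point $\xp_t$ is defined by
\begin{equation}\label{eq:newton}
\begin{bmatrix}\nabla^2f_t(\xp_t)&\bA_t^\top\\ \bA_t&\zero\end{bmatrix}
\begin{bmatrix}\Delta\xx_t\\ \vv_t\end{bmatrix}
=-\begin{bmatrix}\nabla f_t(\xp_t)\\ \zero\end{bmatrix}.
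\end{equation}

\begin{algorithm}[h]
\caption{\texttt{OPEN-M} \cite{OPENM}}\label{alg:open}
\begin{algorithmic}
\State \textbf{Input:} $\xx_0\in\mathbb{R}^n$
\For{$t=0,1,\ldots,T$}
\State Commit to $\xx_t$, then receive $f_t$, $\bA_t$ and $\bb_t$.
\State Set $\xp_t=\xx_t+\bA_t^\top(\bA_t\bA_t^\top)^{-1}(\bb_t-\bA_t\xx_t)$.
\State Solve \eqref{eq:newton} and set $\xx_{t+1}=\xp_t+\Delta\xx_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The bounds of \cite{OPENM} have denominator $h-2L\gamma$, so they are defined only for $\gamma<\frac{h}{2L}$. Remark~\ref{rem:lip} addresses the endpoint.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:inv}--\ref{ass:loss} hold with $\gamma<\frac{h}{2L}$, and let
\begin{enumerate}
\item $\norm{\xx_0-\xx_0^*}\le\gamma$;
\item $\overline{v}\le\gamma-\frac{2L}{h}\gamma^2$;
\item $\norm{\bA_t}\le a$ for all $t$.
\end{enumerate}
Then every update of \texttt{OPEN-M} is well defined, and
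\begin{align}
\Reg(T)&\le\frac{lh}{h-2L\gamma}(V_T+\delta),\label{eq:reg}\\
\Vio(T)&\le\frac{ah}{h-2L\gamma}(V_T+\delta),\label{eq:vio}
\end{align}
where $\delta=\frac{2L}{h}\gamma\big(\norm{\xx_0-\xx_0^*}-\norm{\xx_T-\xx_T^*}\big)$.
\end{theorem}

\begin{proof}
Let $q=2L\gamma/h<1$ and $r_t=\norm{\xx_t-\xx_t^*}$. Consider a round with $r_t\le\gamma$. Since $\bb_t=\bA_t\xx_t^*$, the error after projection is
\[
\ee=\xp_t-\xx_t^*=\PP_t(\xx_t-\xx_t^*),
\]
so $\ee\in\Null(\bA_t)$ and $\norm{\ee}\le r_t$. By Assumption~\ref{ass:inv}, \eqref{eq:center} and the triangle inequality,
\begin{equation}\label{eq:lower}
\norm{\HH_t(\xp_t)\uu}\ge(h-L\gamma)\norm{\uu}\quad\text{for all }\uu\in\Null(\bA_t).
\end{equation}
A null vector $(\uu,\vv)$ of the matrix in \eqref{eq:newton} has $\bA_t\uu=\zero$ and $\HH_t(\xp_t)\uu=\zero$. Hence $\uu=\zero$ by \eqref{eq:lower}, and $\vv=\zero$ because $\bA_t$ has rank $p$. The update is therefore well defined.

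Now take $\uu=\xx_{t+1}-\xx_t^*=\ee+\Delta\xx_t\in\Null(\bA_t)$. Multiplying the first row of \eqref{eq:newton} by $\PP_t$ and using $\PP_t\nabla f_t(\xx_t^*)=\zero$ gives
\begin{align}
\HH_t(\xp_t)\uu&=\HH_t(\xp_t)\ee-\PP_t\big[\nabla f_t(\xp_t)-\nabla f_t(\xx_t^*)\big]\nonumber\\
&=\int_0^1\big[\HH_t(\xp_t)-\HH_t(\xp_t-\tau\ee)\big]\ee\,\mathrm{d}\tau.\label{eq:identity}
\end{align}
(The fundamental theorem of calculus applies because \eqref{eq:center} bounds the Hessian on the segment.)

If $\gamma\le\frac{h}{4L}$, two uses of \eqref{eq:center} bound the norm of the last bracket by $(2-\tau)L\gamma$, so \eqref{eq:lower} and \eqref{eq:identity} give $\frac34h\norm{\uu}\le\frac32L\gamma r_t$. Otherwise, \eqref{eq:radial} bounds it by $2\tau L\gamma$, and they give $\frac12h\norm{\uu}\le L\gamma r_t$. In both cases $\norm{\uu}\le qr_t$. Thus, for $t<T$,
\begin{equation}\label{eq:rec}
r_{t+1}\le qr_t+\norm{\vt}.
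\end{equation}

By condition 2, the right-hand side is at most $q\gamma+\overline{v}\le\gamma$. Induction from condition 1 shows that $r_t\le\gamma$ for all $t\le T$ and that \eqref{eq:rec} holds for all $t<T$. Summing \eqref{eq:rec}, we find that $S=\sum_{t=1}^Tr_t$ satisfies
\[
S\le q(S+r_0-r_T)+V_T,\quad\text{that is,}\quad S\le\frac{V_T+\delta}{1-q}.
\]
Finally, $\Reg(T)\le lS$ by Assumption~\ref{ass:loss}, and $\Vio(T)\le aS$ because $\bA_t\xx_t-\bb_t=\bA_t(\xx_t-\xx_t^*)$.
\end{proof}

\begin{remark}
Suppose that the constraints are fixed and that $\xx_0$ is feasible. Every step lies in the null space, so $\xp_t=\xx_t$ in every round and $\Vio(T)=0$. Theorem~\ref{thm:main} therefore contains, with the same corrections, the result for fixed constraints in \cite[Section III-A]{OPENM}.
\end{remark}

\begin{remark}\label{rem:lip}
If the Hessian is $L$-Lipschitz on the ball of radius $\gamma$ about $\xx_t^*$, the bracket in \eqref{eq:identity} has norm at most $\tau L\gamma$, and the proof goes through with $q=L\gamma/h\le\frac12$. With $\gamma$ unchanged, one may then replace $2L$ by $L$ in condition 2, in $\delta$, and in \eqref{eq:reg} and \eqref{eq:vio}. These bounds also hold at $\gamma=\frac{h}{2L}$.
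\end{remark}

\section{Counterexamples}\label{sec:examples}

We now show that both corrections are needed. This section plays no part in the proof of Theorem~\ref{thm:main}.

Write $\xx=(s,w)\in\mathbb{R}^2$. We take $f_t=f$, $\bA_t=[\,0\ \ 1\,]$, $\bb_t=0$ and $\xx_0=(\gamma,0)$. In both examples, the origin is the unique constrained minimizer and the only point satisfying \eqref{eq:kkt}. Conditions 1--3 thus hold with $\overline{v}=V_T=0$ and $a=1$. The function $s\mapsto f(s,0)$ has a positive second derivative, so \eqref{eq:newton} is always uniquely solvable, and \texttt{OPEN-M} is the scalar Newton iteration for this function. Both examples satisfy all the printed hypotheses of \cite{OPENM}, including invertibility of the Hessian, and the inequality of Assumption~\ref{ass:loss} holds on all of $\mathbb{R}^2$.

\subsection{An indefinite Hessian}\label{sec:ex1}

Let $\psi$ be smooth and bounded, with $\psi'>0$ everywhere and $\psi(s)=s$ on $[-1,1]$. Define
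\[
f(s,w)=\sqrt{1+s^2}+5w\psi(s).
\]
Assumption~\ref{ass:loss} holds with $l=1+5\sup|\psi|$. The Hessian has determinant $-25\psi'(s)^2\ne0$, and on the unit ball it equals
\[
\begin{bmatrix}(1+s^2)^{-3/2}&5\\5&0\end{bmatrix}.
\]
Its eigenvalues at the origin are $(1\pm\sqrt{101})/2$, so $\norm{\nabla^2f(\zero)^{-1}}\le1/h$ with $h=4$. It is $1$-Lipschitz on the unit ball, because the derivative of its first entry has modulus
\[
\frac{3|s|}{(1+s^2)^{5/2}}\le\frac{3|s|}{1+\frac52s^2}\le\frac{3}{\sqrt{10}}<1.
\]
We may therefore take $L=\beta=\gamma=1$.

The Newton map of $\sqrt{1+s^2}$ is $s\mapsto-s^3$, a classical example \cite{nesterov}. It follows that $\xx_t=((-1)^t,0)$ and $\delta=0$. The right-hand side of \eqref{eq:reg} is zero, whereas $\Reg(T)=(\sqrt2-1)T$. A bound on the inverse of the full Hessian thus cannot replace Assumption~\ref{ass:inv}.

\subsection{A convex loss and a large radius}\label{sec:ex2}

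Let $h=L=1$ and $\beta=\gamma\in(\frac14,\frac12)$, and let $k$ be a positive integer. Set
\[
g(s)=1+|s|\big(1-2|s/\gamma|^k\big)\quad\text{for }|s|\le\gamma,
\]
so that $|g(s)-1|\le|s|$ on this interval. Extend $g$ to a positive, even, continuous and integrable function on $\mathbb{R}$. Define $\phi$ by $\phi''=g$ and $\phi(0)=\phi'(0)=0$, and let
\[
f(s,w)=\phi(s)+\phi(w).
\]
This loss is globally Lipschitz, and its Hessian $\operatorname{diag}(g(s),g(w))$ is positive definite, equals $\mathbf{I}$ at the origin and satisfies \eqref{eq:center}.

We have $\phi''(\gamma)=1-\gamma$ and $\phi'(\gamma)=\gamma+\gamma^2\big(\frac12-\frac{2}{k+2}\big)$. A Newton step therefore sends $\pm\gamma$ to $\mp\theta\gamma$, where
\[
\theta=\frac{\gamma}{1-\gamma}\left(\frac32-\frac{2}{k+2}\right).
\]
For $\gamma=\frac49$ and $k=6$, we get $\theta=1$. The iterates alternate and $\delta=0$, so the right-hand side of \eqref{eq:reg} is again zero, whereas $\Reg(T)=\phi(\gamma)T>0$.

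The printed statement in fact fails for every $\gamma\in(\frac14,\frac12)$. Since $\frac{3}{2(1-\gamma)}>2$, we can choose $k$ so large that $\theta>2\gamma$. Take $T=1$ and change the last constraint matrix to $\bA_1=[\,1\ \ 0\,]$, which leaves the optimum at the origin. Then \eqref{eq:vio} reads
\[
\theta\gamma\le\frac{2\gamma(\gamma-\theta\gamma)}{1-2\gamma},
\]
which is equivalent to $\theta\le2\gamma$ and is therefore false. Hence $\gamma\le\frac{h}{4L}$ is exactly the range in which \eqref{eq:radial} can be omitted from Theorem~\ref{thm:main}.

\section{Conclusion}

In this paper, the regret and violation bounds of \texttt{OPEN-M} are obtained from the single identity \eqref{eq:identity}, followed by a summation. One projector describes the projection step and eliminates the multipliers, which removes the need for a reduced problem and for a separate treatment of fixed constraints. For convex losses, the original hypotheses suffice precisely when $\gamma\le\frac{h}{4L}$. In general, the same bounds hold once the two estimates used in the original proof are stated as assumptions, and neither can be dropped.

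\end{document}
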